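# FROM LUCKY GUESSES TO DOUBLY EXPONENTIAL PLATEAUS: HOW LONG GRPO STAYS AT 3/4 AFTER A TARGET SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When reinforcement learning (RL) moves a pre-trained chain of thought (CoT) from one parity target to another, accuracy often stalls at 3/4. An existing theory, based on exact refitting, predicts that a little noise in the last token removes this plateau in logarithmically many rounds. We ask how long the plateau lasts under sampled GRPO. We study a position-wise logistic policy that can stop early at $H$ positions, and find a threshold. If premature stops are polynomially rarer than last-token errors, the plateau is exponentially long. If they are polynomially more frequent, it lasts $T=\exp(2^{H+o(H)})$ steps, and $\log\log T$ obeys a central limit theorem with mean $H\log 2$ and variance $H(\pi^2/6-\log^2 2)$. This law is the same for every group size, every polynomial batch size, and every step size from a small constant down to an inverse polynomial. The second exponential is caused by sampling: with expected updates, the same policy escapes in singly exponential time. Rewards for lucky guesses turn the stopping logits into random walks, and each walk withholds samples from the positions after it.

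## 1 INTRODUCTION

A basic question about RL post-training is how long it takes to repair a computation that the base model almost knows. Anonymous (2027) introduce a clean instance. A model is pre-trained on a parity, with rare CoT demonstrations, and is then rewarded for a nearby parity. In their GRPO experiments, many runs use the old CoT where the two targets agree and give a short answer elsewhere. These runs have accuracy 3/4. Flipping one token on the remaining inputs would give accuracy 1.

Their theory offers two outcomes:

1. If the pre-trained CoT is noiseless, accuracy converges to 3/4.
2. If its last token is wrong with probability $\varepsilon>0$, accuracy approaches 1 within $O(\log(1/\varepsilon))$ rounds.

Both statements concern exact refitting on the population. A softmax policy is never noiseless, yet GRPO runs do stall. This leads to our question:

*Given that the repair has positive probability, how many sampled gradient steps does the 3/4 plateau last?*

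We retain the last-token noise and add a small probability $\delta$ of ending the CoT prematurely. The networks of Anonymous (2027) do produce responses of intermediate length, so this possibility is present in their experiments. For parities, a truncated CoT is a guess that is right half of the time. Its expected reward is the same wherever it stops. We show that the fluctuations of these rewards nevertheless determine the training time.

**Our contributions.** Let $H$ be the number of possible stopping positions, and let $\varepsilon$ and $\delta$ be inverse polynomials in $H$.

- **Benchmarks without sampling noise.** Exact refitting needs $O(\log H)$ rounds. When $\varepsilon\ll\delta$, the flow of expected GRPO updates needs time $\exp(\Theta(H/\varepsilon))$ (Proposition 1).
- **A limit law for the plateau.** In the same regime, sampled GRPO needs $\exp(2^{H+o(H)})$ steps, after which it succeeds. We prove matching upper and lower bounds and identify the Gaussian fluctuations of the top exponent (Theorem 1).
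- **A threshold in the noise rates.** When $\delta\ll\varepsilon$, including $\delta=0$, the plateau lasts $\exp(\varepsilon^{-1+o(1)})$ steps (Theorem 2).

Thus two base policies at vanishing total variation distance can have training times that differ by a full exponential.

## 2 Related Work

**RL after next-token prediction.** Tsilivis et al. (2026) show how RL amplifies rare CoTs when the target is unchanged. The shifted targets, the agreement gate, the 3/4 solution and the last-token noise model are due to Anonymous (2027), who leave on-policy optimization open. Mousavi-Hosseini and Erdogdu (2026) prove reward-query lower bounds governed by the base model's likelihood of correct responses. In our setting, that likelihood is at least inverse polynomial on every input.

**Slow convergence with exact gradients.** Huang et al. (2026) show that REINFORCE can destroy good initial coverage and then need exponentially many steps. Proposition 1(ii) and Theorem 2 are instances of this kind of coverage collapse. Li et al. (2021) construct a Markov decision process on which exact softmax policy gradient needs time at least doubly exponential in the effective horizon. Their graded rewards make the convergence time grow by a fixed power from level to level. Our proof shares the idea of compounding powers along a chain. Here, however, the rewards are binary, the powers are random and come from sampling alone, and we determine the limit law of the escape time.

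**Sampling noise.** Stochastic policy gradients can commit to poor actions (Chung et al., 2021). For bandits, the resulting regret is sensitive to the step size (Baudry et al., 2025; Lattimore, 2026). Rad et al. (2026) interpret the sampling noise of GRPO as genetic drift. In supervised transfer, Zhao et al. (2026) separate gradient flow from finite-batch SGD for a two-unit ReLU network. We know of no earlier result in which reward noise raises a policy gradient's escape time from exponential to doubly exponential, nor of a limit law at that scale.

## 3 Formal Setting

Let $x$ be uniform on $\{\pm1\}^{2m}$, and write $\chi_l(x)=x_1\cdots x_l$. The pre-training target is $\chi_m$. The post-training target $f$ is either $\chi_{m+k}$ with $1\le k\le m$, or $\chi_{m-k}$ with $1\le k\le m-2$. Both appear in Anonymous (2027). The gate $g=f\chi_m$ divides the inputs into the *agreement half* $\{g=1\}$ and the *disagreement half* $\{g=-1\}$.

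**Policy.** The policy writes $\chi_1(x),\chi_2(x),\dots$ in order. Each position $l\le m-1$ with $\chi_l\ne f$ is an *exit*. We number the exits $1,\dots,H$, so $H\in\{m-1,m-2\}$. At exit $i$, the policy continues with probability $q_i$ and otherwise emits `<EOS>`. If it reaches position $m$, it writes $g(x)\chi_m(x)=f(x)$ with probability $q_{H+1}$, and the opposite sign otherwise.

Each half has its own trainable logits $u_1,\dots,u_{H+1}$, with $q_i=\sigma(u_i)=1/(1+e^{-u_i})$. This is a position-wise logistic model with features $\mathbf 1\{g=1\}$ and $\mathbf 1\{g=-1\}$. At the last position, these features are multiplied by the previous token and by $x_m$. In particular, the gate is available from the start.

**Pre-training.** Initially $q_1=p\in(0,1)$ and $q_2=\dots=q_H=1-\delta$. The last token differs from $\chi_m(x)$ with probability $\varepsilon$. Hence $q_{H+1}=1-\varepsilon$ on the agreement half and $q_{H+1}=\varepsilon$ on the disagreement half. We take
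$$\varepsilon=H^{-\alpha},\qquad \delta=H^{-\beta},\qquad \alpha>0,\quad \beta>1,$$
where $\beta=\infty$ means $\delta=0$. A CoT that passes the first exit is therefore completed without error with probability $1-o(1)$.

**Post-training.** A response earns reward 1 if its last token before `<EOS>` equals $f(x)$, and 0 otherwise. One step of GRPO (Shao et al., 2024) draws $B$ fresh prompts and $G\ge2$ responses per prompt, and updates
$$u\leftarrow u+\frac{\eta}{BG}\sum_{b=1}^B\sum_{a=1}^G A_{b,a}\,\nabla_u\log\pi_u(y_{b,a}\mid x_b).$$
The advantage $A_{b,a}$ is the reward minus its group mean, divided by the group's standard deviation (with divisor $G$). It is zero if all rewards in the group agree. There is no KL penalty or length normalization.

Throughout, $p,G,\alpha,\beta$ and $\lambda>0$ are fixed, $H\to\infty$, and
$$\eta\le\eta_0(G),\qquad B/\eta\le H^\lambda,$$
where $\eta_0(G)>0$ is a small constant. Logarithms are natural. "With high probability" means with probability $1-o(1)$.

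Let $T$ be the first time the sampled accuracy exceeds $3/4$. Let $T'\ge T$ be the first time from which it remains at least $0.99$ forever.

**Remark 1.** With $\delta=0$, the initial policy is the last-token noise policy of Anonymous (2027), except that the short guess is $x_1$ instead of a fresh coin.

**Remark 2.** For $f=\chi_{m+k}$, every position before $m$ is an exit. For $f=\chi_{m-k}$, we exclude the position where the old CoT already displays the new answer. Anonymous (2027) introduce the first target to remove this same shortcut.

## 4 Theoretical analysis

### 4.1 Escaping without sampling noise

We begin with two deterministic benchmarks. Population rejection fine-tuning replaces the policy, in each round, by the maximum-likelihood fit to its own successful responses. The *GRPO flow* follows the expected update, divided by $\eta$, in continuous time.

**Proposition 1.**

*i) Population rejection fine-tuning has $T'=O(\log H)$.*

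*ii) If $\alpha>\beta$, the GRPO flow has $\log T=\Theta(H/\varepsilon)$ and $\log T'=\Theta(H/\varepsilon)$.*

On the disagreement half, finishing the old CoT is worse than guessing. The flow therefore learns to stop early before it has repaired the last token, and the repair then receives exponentially little gradient. The proof is in Appendix F.

### 4.2 Lucky guesses and the doubly exponential plateau

**Main result.** Sampling adds a second exponential.

**Theorem 1.** *Let $\alpha>\beta$. Under sampled GRPO,*
$$\frac{\log\log T-H\log2}{\sqrt H}\ \Longrightarrow\ \mathcal N\!\left(0,\ \frac{\pi^2}{6}-\log^22\right),$$
*and the same holds for $T'$. With high probability, the accuracy lies in $[3/4-1/\log H,\ 3/4]$ at all but $H^{\alpha+1}/\eta$ of the steps before $T$.*

The limit does not depend on $p$, $k$, $G$, $B$, $\eta$, $\alpha$ or $\beta$. In particular, no polynomial batch size or inverse-polynomial step size recovers the escape time of the flow.

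**Where the constant 2 comes from.** The following is a sketch; Appendices A–E contain the proof.

On the plateau, complete CoTs are very rare on the disagreement half. An exit then chooses between guessing now and guessing later, so its logit is essentially a martingale. At logit $u$, only one in about $e^{|u|}$ visits takes the unlikely action and moves the logit appreciably. Thus $e^n$ visits suffice to reach $|u|\approx n$, and no further. If the highest value attained along the way is $Wn$, then about $e^{Wn}$ responses pass to the next exit. Gambler's ruin gives
$$\mathbb P(W\ge w)=\frac1{1+w},\qquad 0<w\le1 .$$
So $X=-\log W$ satisfies $\mathbb P(X>z)=1/(1+e^z)$ for $z\ge0$, and
$$\mathbb EX=\int_0^\infty\frac{dz}{1+e^z}=\log2,\qquad \mathbb EX^2=\int_0^\infty\frac{2z\,dz}{1+e^z}=\frac{\pi^2}6. \tag{1}$$
Each exit raises the number of samples to a random power whose geometric mean is $1/2$. For enough samples to reach the last token, $\log\log T$ must be about $X_1+\dots+X_H$.

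The main difficulty is independence. All logits are driven by the same rewards, and each controls how often the later ones move. Appendix D shows that the $H$ powers are nevertheless asymptotically independent.

### 4.3 A threshold in the noise rates

The cascade starts only if the intermediate logits leave their pre-trained values before the last token is repaired.

**Theorem 2.** *Let $\alpha<\beta\le\infty$. Under sampled GRPO, both $\log\log T/\log H$ and $\log\log T'/\log H$ converge to $\alpha$ in probability.*

For example, take $\varepsilon=H^{-3}$. The plateau lasts $\exp(H^{3+o(1)})$ steps when $\delta=H^{-4}$, and $\exp(2^{H+o(H)})$ steps when $\delta=H^{-2}$. These two base policies are at total variation distance $O(1/H)$ on every input. The proof is in Appendix F.

## 5 Limitations & Discussion

Our policy has no weight sharing across positions, its intermediate arithmetic is frozen, and it is trained by plain gradient steps. The experiments of Anonymous (2027) use transformers and AdamW, and some of their runs escape quickly. We do not claim that our asymptotic law predicts those running times. We also do not treat the boundary $\alpha=\beta$ or regularized objectives.

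Within the model, a representable repair with polynomial coverage can be out of reach for any feasible training budget. Neither exact refitting nor the expected update detects the dominant obstacle, because the fluctuations of lucky rewards average to zero.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices prove all stated results using standard martingale facts and the central limit theorem.

## A ONE GRPO UPDATE

Constants $c,C>0$ may change from line to line and depend only on the fixed parameters. We take $H$ large and write $y^\pm=\max\{\pm y,0\}$. We use Ville's inequality: a nonnegative supermartingale started at $y$ ever reaches $y'$ with probability at most $y/y'$.

Fix one half of the inputs and set
$$D_i=\prod_{j<i}q_j,\qquad w_i=D_iq_i(1-q_i),\qquad \mu=D_{H+1}(2q_{H+1}-1).$$
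A response has outcome $K=i\le H$ if it stops at exit $i$. It has outcome $K=H+1$ if it is complete and wrong, and $K=H+2$ if it is complete and correct. Given the half, $K$ is independent of $x$. Its score for $u_i$ is
$$Z_i(K)=\mathbf 1\{K>i\}-q_i\mathbf 1\{K\ge i\}.$$

Let $\rho_K(x)$ be its reward. Stopping at position $l$ is correct exactly when $g(x)x_{l+1}\cdots x_m=1$. These suffix products of $x$ are independent uniform signs. The gate is either independent of them or equal to the one excluded in Remark 2. Hence, given the half, $\rho_1,\dots,\rho_H$ are independent fair bits. The overall accuracy is therefore
$$\tfrac12+\tfrac14\big(\mu^{\rm agree}+\mu^{\rm disagree}\big). \tag{2}$$

The contribution of one prompt is $\Xi_i=\mathbf 1\{x\text{ is in the half}\}\,G^{-1}\sum_aA_aZ_i(K_a)$. Write $\bar\Xi_i=\Xi_i-\mathbb E\Xi_i$.

**Lemma 1 (Moments).** *With constants depending only on $G$:*

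*(a) $\mathbb E\Xi_i=\kappa_i(1-q_i)\mu$ for $i\le H$, and $\mathbb E\Xi_{H+1}=\kappa_{H+1}w_{H+1}$, where $\kappa_i=\kappa_i(u)\in[c,C]$.*

*(b) $|\Xi_i|\le\sqrt G$, $\ \mathbb E|\Xi_i|\le Cw_i$, and $\mathbb E\Xi_i^2\le Gw_i$.*

*(c) $\operatorname{Var}\Xi_i\ge cw_i$ for $i\le H$.*

*(d) $\mathbb E|\bar\Xi_i\bar\Xi_j|\le C\sqrt{w_iw_j\sigma'(u_j)}$ for $i<j\le H$.*

*Proof.* (a) As in Davis and Recht (2025), we express the update as the gradient of a transformed success probability. Put
$$\psi(y)=\mathbb E_{n\sim\mathrm{Bin}(G-1,y)}\sqrt{n/(G-n)},\qquad \omega(y)=\psi(y)+\psi(1-y).$$
Since $\psi$ is the Bernstein polynomial of a strictly increasing sequence, $c\le\psi'\le C$ on $[0,1]$.

Fix a prompt with success probability $P$. A response has mean advantage $\psi(1-P)$ given success, and $-\psi(P)$ given failure. The mean contribution of the prompt is thus $\omega(P)\nabla P$. Advantages have mean zero, so $y\psi(1-y)=(1-y)\psi(y)$. Consequently $(y-z)\omega(y)=(1-z)\psi(y)-z\psi(1-y)$. Differentiating gives, for $y,z\in[0,1]$,
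$$\omega(y)+(y-z)\omega'(y)=(1-z)\psi'(y)+z\psi'(1-y)\in[c,C]. \tag{3}$$
Taking $z=y$ and using $\partial P/\partial u_{H+1}=w_{H+1}$ proves the claim for $H+1$.

For $i\le H$, let $\Omega(y)=\int_{1/2}^y\omega$ and $P_\theta=P-(1-\theta)\mu/2$ for $\theta\in[0,1]$. This is the success probability with $q_{H+1}$ replaced by $\frac12+\theta(q_{H+1}-\frac12)$. Flipping $\rho_1,\dots,\rho_H$ sends $P_0$ to $1-P_0$, so $\mathbb E\Omega(P_0)=0$. Hence
$$\mathbb E\Omega(P)=\frac\mu2\int_0^1\mathbb E\,\omega(P_\theta)\,d\theta .$$
We have $\partial\mu/\partial u_i=(1-q_i)\mu$. Also, $P_\theta$ is affine in $q_i$, so $\partial P_\theta/\partial u_i=(1-q_i)(P_\theta-z)$, where $z\in[0,1]$ is its value at $q_i=0$. Differentiate the display and apply (3).

(b) Use $|A_a|\le\sqrt G$, $\mathbb E|Z_i|=2w_i$, $\mathbb EZ_i^2=w_i$ and Jensen's inequality.

(c) Since $\Xi_i$ vanishes with probability at least $1/2$, Cauchy–Schwarz gives $\operatorname{Var}\Xi_i\ge\frac12\mathbb E\Xi_i^2$. Take a prompt in the half. The three types $K<i$, $K=i$, $K>i$ have scores $0$, $-q_i$, $1-q_i$.

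Require response 1 to have the less likely of the last two types. This has probability at least $w_i$. Require all other responses to have the first type if $D_i\le1/2$, and the likelier of the last two types otherwise. This has probability at least $4^{-G}$. The advantages sum to zero, so on this event $|\Xi_i|\ge|A_1|/(2G)$. Responses 1 and 2 have different outcomes, at least one of which is an exit. Their rewards therefore differ with probability $1/2$, and then $|A_1|\ge G^{-1/2}$.

(d) Within one response, $Z_j\neq0$ forces $Z_i=1-q_i$. The scores of different responses are independent, and $w_i\le1-q_i$. Together with (b), this gives $\mathbb E|\bar\Xi_i\bar\Xi_j|\le C(1-q_i)w_j$. Finally, $(1-q_i)w_j\le w_j$, and $(1-q_i)w_j\le w_i\sigma'(u_j)$ because $D_j\le D_{i+1}$. Take the geometric mean of these bounds. ∎

Let $\xi_i$ be the change of $u_i$ in one step, and let $v_i=\mathbb E_t\xi_i$ be its conditional mean. Put $\nu=\eta^2/B$. For $\eta_0$ small,
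$$|\xi_i|\le\eta\sqrt G\le\tfrac12,\qquad \mathbb E_t|\xi_i|\le C\eta w_i,\qquad \mathbb E_t\xi_i^2\le G\eta^2w_i,\qquad \operatorname{Var}_t\xi_i\ge c\nu w_i\quad(i\le H).$$
We write $\Delta$ for a one-step difference.

## B REPAIRING THE LAST TOKEN

Define
$$\Lambda_i(t)=\eta\sum_{s<t}D_i(s),\qquad \ell_i=\log(1+\Lambda_i),\qquad a_i(t)=\max_{s\le t}u_i(s)^+,\qquad b_i(t)=\max_{s\le t}u_i(s)^-.$$
Then $\ell_1(t)=\log(1+\eta t)$ and $\ell_{i+1}\le\ell_i$. Unless stated otherwise, all quantities refer to the disagreement half.

Whenever $v_i\ge c\eta w_i$, the inequality $e^{-\xi}\le1-\xi+\xi^2$ gives, for $\eta_0$ small,
$$\mathbb E_t\Delta e^{-u_i}\le-c\eta D_i(1-q_i)^2. \tag{4}$$
By Lemma 1(a), this always applies to $i=H+1$. Sum over time, and use $\mu^-\le4D_{H+1}(1-q_{H+1})^2$, to obtain
$$\mathbb E\sum_t\eta D_{H+1}(1-q_{H+1})^2\le\frac C\varepsilon,\qquad \mathbb E\sum_t\eta\mu^-\le\frac C\varepsilon. \tag{5}$$
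Note also that $v_i^-\le C\eta\mu^-$.

Set $\zeta=1/\log H$ and $\Psi=\sum_{i=2}^{H+1}e^{-u_i}$.

**Lemma 2 (A correct chain is kept).** *On either half, suppose $\Psi\le\zeta^2$ at a stopping time $s$. With conditional probability $1-O(\zeta)$, we have $\mu\ge1-3\zeta$ at all times $t\ge s+e^{-u_1(s)}/(\eta\zeta^5)$.*

*Proof.* Stop the process if $\Psi$ exceeds $\zeta$. Until then, $\mu\ge q_1(1-2\Psi)\ge D_{i+1}/2$ for all $i\le H$. Thus $(1-q_i)\mu\ge w_i/2$, and (4) holds for every coordinate. By Ville's inequality, the process is stopped with probability at most $\zeta$.

While $e^{-u_1}>\zeta^2$, its conditional drift is at most $-c\eta\zeta^4$. By Markov's inequality, this phase ends within the stated time with probability $1-O(\zeta)$. Ville's inequality then keeps $e^{-u_1}\le\zeta$ forever, except with probability $\zeta$. On these events, $\mu\ge(1-\zeta)(1-2\zeta)$. ∎

Lemma 2 applies to the agreement half at time 0. So, with high probability,
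$$\mu^{\rm agree}(t)\ge1-3\zeta\qquad\text{for all }t\ge C\eta^{-1}\log^5H. \tag{6}$$

Let $T_0$ be the first time that $q_{H+1}>1/4$ on the disagreement half. By (2), $T_0\le T$.

**Lemma 3 (Stopping is learned first).** *Fix $\gamma>0$. Let $i\le H$ and $R\ge1$ satisfy $R+e^{u_i(0)}\le H^{\alpha-\gamma}$. Let $s_0$ be a stopping time before which $D_{i+1}\le2D_{H+1}$. Then*
$$\mathbb P\big(T_0<\infty,\ T_0\le s_0,\ b_i(T_0)<R\big)=o(1).$$

*Proof.* Put $L=H^{\alpha-\gamma/2}$. Let $s$ be the minimum of $s_0$ and the first time at which one of the following holds:
$$\text{(i) } u_{H+1}\ge u_{H+1}(0)+1,\qquad \text{(ii) } \Lambda_{H+1}\ge L,\qquad \text{(iii) } u_i\le-R.$$
On the event in the statement, (i) or (ii) holds at $s$.

Before $s$, we have $q_{H+1}\le C\varepsilon$. Thus $\mathbb E\sum_{t<s}|\xi_{H+1}|\le C\varepsilon(L+1)=o(1)$, which bounds the probability of (i).

Before $s$, we also have $\mu\le-D_{H+1}/2$. Since $(1+e^{u_i})(1-q_i)=1$ and $e^{u_i}w_i\le D_{i+1}$,
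$$\mathbb E_t\Delta(u_i+e^{u_i})\le\eta\kappa_i\mu+G\eta^2D_{i+1}\le-c\eta D_{H+1}.$$
Optional stopping gives $\mathbb E\Lambda_{H+1}(s)\le C(R+e^{u_i(0)})=o(L)$, which bounds the probability of (ii). ∎

## C VISIT COUNTS AND EXTREME LOGITS

**Lemma 4.** *With high probability, simultaneously for all $t$ and all $i\le H$,*
$$|\ell_i-\max\{a_i,b_i\}|+|\ell_{i+1}-a_i|\le C\log(H+\ell_i), \tag{7}$$
$$Q_i(t):=\eta\sum_{s<t}w_i(s)\le(H+\ell_i)^C. \tag{8}$$
*When $\delta=0$, the claim is made only for $i=1$.*

*Proof.* We have $\mathbb E_t|\Delta e^{u_i}|\le C\eta e^{u_i}w_i\le C\eta D_{i+1}$, and $|u_i(0)|\le C\log H$. For an integer $j\ge1$, the maximum of $e^{u_i}$ up to the first time $\Lambda_{i+1}>e^j$ therefore has expectation at most $H^Ce^j$. It exceeds $H^{C+2}j^2e^j$ with probability at most $(Hj)^{-2}$. The same argument applies to $e^{-u_i}$ and $\Lambda_i$, since $e^{-u_i}w_i\le D_i$. A union bound over $i,j$ gives
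$$a_i\le\ell_{i+1}+C\log(H+\ell_i),\qquad b_i\le\ell_i+C\log(H+\ell_i). \tag{9}$$

For the converse, let $R\ge1$. While $|u_i|\le R$,
$$\mathbb E_t\Delta(u_i+R)^2\ge-4Rv_i^-+c\nu w_i.$$
By (5), the value of $Q_i$ at the first time $|u_i|>R$ has expectation at most $CBR^2/(\eta\varepsilon)\le H^CR^2$. Apply Markov's inequality at $H^{C+2}R^3$, and take a union bound over $i$ and $R=1,2,4,\dots$. This gives $Q_i\le H^C(1+\max\{a_i,b_i\})^3$, and (8) follows from (9).

Finally, $D_{i+1}=(1+e^{u_i})w_i$ and $D_i\le4e^{|u_i|}w_i$. Hence $\Lambda_{i+1}\le2e^{a_i}Q_i$ and $\Lambda_i\le4e^{\max\{a_i,b_i\}}Q_i$. These are the remaining inequalities in (7). ∎

## D THE CASCADE

Fix a block of exits $j,\dots,j+h-1$ with $h\ge\log^2H$, and numbers $h^{30}\le N\le n\le e^h$. Put $\Gamma=N/h^2$. Let $\tau$ be a bounded stopping time for which one of the following holds surely, for every $i$ in the block:
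$$\text{(A)}\quad v_i(t)\le0\ \text{ for all }t<\tau;\qquad\qquad \text{(B)}\quad\sum_{t<\tau}v_i(t)^-\le\Gamma.$$
Let $S_h$ be a sum of $h$ independent copies of the variable $X$ in (1).

**Proposition 2.** *Evaluate every $\ell_i$ at time $\tau$.*

*(a) Under (A), $\ \mathbb P(\ell_j\le n,\ \ell_{j+h}>N)\le\mathbb P(S_h\le\log n)+o(1)$.*

*(b) Under (B), $\ \mathbb P(n\le\ell_j\le e^h,\ \ell_{j+h}<N)\le\mathbb P(S_h\ge\log(n/N)-4)+o(1)$.*

### D.1 Asymptotic independence

Reveal the prompts, with their responses, one at a time. For $t\in B^{-1}\mathbb N$, let $M_i(t)$ be the sum of $(\eta/B)\bar\Xi_i$ over the first $B(t\wedge\tau)$ prompts. This martingale moves by at most 1 during a training step. Since $|u_i(0)|+1\le\Gamma$, for $t\le\tau$ we have
$$u_i(\lfloor t\rfloor)\le M_i(t)+\Gamma\ \text{ under (A)},\qquad u_i(\lfloor t\rfloor)\ge M_i(t)-2\Gamma\ \text{ under (B)}. \tag{10}$$

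After a deterministic upper bound on $\tau$, extend the $M_i$ by independent uniform $\pm1$ steps, moving one coordinate at a time in cyclic order. The first time $\tau_i(r)$ at which $|M_i|\ge r$ is then almost surely finite. Define
$$W_i(r)=\min\Big\{1,\ \max_{t\le\tau_i(r)}M_i(t)/r\Big\},\qquad X_i(r)=[-\log W_i(r)],$$
where $[y]=\min\{h,\lceil hy\rceil/h\}$ rounds to a grid of $h^2+1$ values.

Given a deterministic $r_j\in[N,e^{h+1}]$ and $\theta\in\{3/h,-2/h\}$, set
$$r_{i+1}=r_i\exp\big(\theta-X_i(r_i)\big). \tag{11}$$
Halt this sequence at its first value below $N$, or at index $j+h$.

The next lemma is in the spirit of the theorem of Knight (1971) on orthogonal continuous martingales. We prove it directly.

**Lemma 5.** *Under (A) or (B), the halted sequence is within $O(1/h)$ in total variation of the sequence obtained by replacing the $X_i(r_i)$ with independent copies of $[X]$.*

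*Proof.* **A good event.** Fix $r\ge N$ and put $t_i(r)=\tau\wedge\lceil\tau_i(r)\rceil$. We claim that
$$\nu\,\mathbb E\sum_{t<t_i(r)}w_i\le Cr^2,\qquad \nu\,\mathbb E\sum_{t<t_i(r)}w_i\sigma'(u_i)\le Cr, \tag{12}$$
where the sums run over training steps. The first bound follows by optional stopping for $M_i^2$, since $|M_i|\le r+1$ up to $t_i(r)$.

For the second bound, assume (B); under (A), replace $u_i$ by $-u_i$. Let $\phi(u)=\log(1+e^u)$. We have $0\le\phi'\le1$, and $\phi''=\sigma'$ changes by a factor of at most $e$ on a unit interval. Hence
$$\mathbb E_t\Delta\phi(u_i)\ge-v_i^-+c\nu w_i\sigma'(u_i).$$
The steps before $u_i$ first reaches $5r$ therefore contribute at most $C(5r+2+\Gamma)\le Cr$. At later steps before $t_i(r)$, we have $u_i\ge5r-2r-\Gamma\ge r$. By the first bound, these steps contribute at most $Cr^2e^{-r}$. This proves (12).

The sequence (11) can use at most $2h^2$ different levels $r\ge N$. Let $\mathcal G$ be the event that, for all these levels and all $i$ in the block,
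$$\nu\sum_{t<t_i(r)}w_i\le h^4r^2,\qquad \nu\sum_{t<t_i(r)}w_i\sigma'(u_i)\le h^4r.$$
Markov's inequality gives $\mathbb P(\mathcal G^c)=O(1/h)$.

**One exit.** For a grid value $z<h$, stop $M_i$ when it leaves $(-r,e^{-z}r)$, and put
$$F_z=\frac{M_i+r}{(1+e^{-z})r}.$$
This bounded martingale starts at $\sigma(z)=\mathbb P([X]\le z)$. It ends within $1/r$ of $\mathbf 1\{X_i(r)\le z\}$. Set $F_{-1/h}=0$ and $F_h=1$. For any grid value $z$, the martingale
$$Y=h^{-4}+F_z-F_{z-1/h}$$
starts at $h^{-4}+\mathbb P([X]=z)$. Its final value is at least $\mathbf 1\{X_i(r)=z\}+h^{-4}/2$. In particular, $Y\ge h^{-4}/2$ at all times. Its relative increments are bounded by $4h^4|\Delta M_i|/r\le1/h$, and they vanish after $\tau_i(r)$.

**One path.** Fix a possible halted path. It specifies deterministic levels $r_i\ge N$ and grid values $z_i$ for at most $h$ exits. Let $Y_i$ be the corresponding martingales, with relative increments $y_i$. Since $|y_i|\le1/h$,
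$$\prod_i(1+y_i)\le1+\sum_iy_i+e\sum_{i<i'}|y_iy_{i'}|.$$
Let $V$ be the running sum of the conditional expectations of the last term. Then $e^{-V}\prod_iY_i$ is a nonnegative supermartingale.

The extension after $\tau$ contributes nothing to $V$. On $\mathcal G$, Lemma 1(d) and Cauchy–Schwarz over training steps give
$$V(\infty)\le Ch^8\sum_{i<i'}\frac{(h^4r_i^2)^{1/2}(h^4r_{i'})^{1/2}}{r_ir_{i'}}\le\frac{Ch^{14}}{\sqrt N}\le\frac Ch.$$
If the path occurs, every $Y_i$ ends at a value of at least 1. By Fatou's lemma,
$$\mathbb P(\mathcal G\text{ and the path occurs})\le e^{C/h}\prod_i\big(\mathbb P([X]=z_i)+h^{-4}\big).$$

**Summing over paths.** Distinct halted paths determine disjoint cylinders in the $h$-fold product of the grid. The measure $z\mapsto\mathbb P([X]=z)+h^{-4}$ has total mass at least 1, so the product above is at most the product measure of its cylinder. This product measure exceeds the law of $h$ independent copies of $[X]$ by a nonnegative measure of mass
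$$\big(1+(h^2+1)h^{-4}\big)^h-1=O(1/h).$$
Summing over any set of halted paths, and adding $\mathbb P(\mathcal G^c)$, proves the lemma. ∎

### D.2 Proof of Proposition 2

Work on the event of Lemma 4. In both parts $\ell_j\le e^h$, so the errors in (7) are at most $Ch\le\Gamma$. Write $W_i=W_i(r_i)$.

*(a)* Take $r_j=e^{1/h}n$ and $\theta=3/h$. Suppose inductively that $r_i\ge N$ and $\ell_i\le e^{-1/h}r_i$. By (7) and (10), $M_i\ge-\ell_i-2\Gamma>-r_i$ up to time $\tau$.

If $W_i<1$, then $M_i$ leaves $(-r_i,r_i)$ at the bottom, so $\tau_i(r_i)>\tau$. Hence $a_i\le W_ir_i+\Gamma$, and $\ell_{i+1}\le W_ir_i+2\Gamma$. This last bound also holds if $W_i=1$, since $\ell_{i+1}\le\ell_i$. Rounding gives $W_ir_i\le e^{-2/h}r_{i+1}$, so
$$\ell_{i+1}\le e^{-1/h}\max\{r_{i+1},N\}.$$
Thus $\ell_{j+h}>N$ forces the sequence to stay at least $N$ through index $j+h$. In that case,
$$\sum_iX_i(r_i)\le\log(n/N)+4\le\log n.$$
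Apply Lemma 5, and note that $[X]\ge X$ except with probability at most $e^{-h}$.

*(b)* Take $r_j=e^{-1/h}n$ and $\theta=-2/h$. If $r_j<N$, the claim is trivial. Suppose inductively that $r_i\ge N$ and $\ell_i\ge e^{1/h}r_i$. By (7), $\max\{a_i,b_i\}\ge r_i+2\Gamma$.

Either $a_i\ge r_i$, or $M_i$ reaches $(-\infty,-r_i]$ by time $\tau$, by (10). In both cases $a_i\ge W_ir_i-2\Gamma$, so $\ell_{i+1}\ge W_ir_i-3\Gamma$. If $r_{i+1}\ge N$, then $X_i(r_i)<h$, and therefore $W_ir_i\ge e^{2/h}r_{i+1}$. This gives $\ell_{i+1}\ge e^{1/h}r_{i+1}$.

Thus $\ell_{j+h}<N$ forces the sequence to fall below $N$. Some partial sum of the $X_i(r_i)$ then exceeds $\log(n/N)-3$. Apply Lemma 5 and $[X]\le X+1/h$. ∎

## E PROOF OF THEOREM 1

Fix $z\in\mathbb R$, and let $\Phi$ be the standard normal distribution function. Define $n$ and $t_0$ by
$$\log n=H\log2+z\sqrt{H(\pi^2/6-\log^22)},\qquad t_0=\lfloor e^n\rfloor.$$
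Then $n/2\le\ell_1(t_0)\le2n$. Since $T\le T'$, it suffices to prove
$$\mathbb P(T\le t_0)\le\Phi(z)+o(1)\qquad\text{and}\qquad\mathbb P(T'\le t_0)\ge\Phi(z)-o(1).$$

**Lower bound on the time.** Take $\tau=t_0\wedge T_0$. Before $\tau$ we have $\mu<0$, so (A) holds. Put $h_2=\lceil\log^2H\rceil$ and $h_1=H-1-h_2$. Because $\log2<1$, we have $2n\le e^{h_1}$.

Apply Proposition 2(a) to the first $h_1$ exits, and then to the next $h_2$. By (1), the central limit theorem and the law of large numbers,
$$\mathbb P\big(\ell_{h_1+1}>H^{30}\big)\le\mathbb P\big(S_{h_1}\le\log(2n)\big)+o(1)=\Phi(z)+o(1),$$
$$\mathbb P\big(\ell_{h_1+1}\le H^{30},\ \ell_H>h_2^{30}\big)\le\mathbb P\big(S_{h_2}\le30\log H\big)+o(1)=o(1).$$
If $T\le t_0$, then $\tau=T_0$. Apply Lemma 3 with $i=H$, $R=H$, $s_0=\infty$ and $\gamma=(\alpha-\beta)/2$. Outside an event of probability $o(1)$, it gives $b_H(\tau)\ge H$. By (7), $\ell_H(\tau)\ge H/2>h_2^{30}$. The two displays now give the first bound.

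**Upper bound on the time.** Let $\tau$ be the minimum of $t_0$ and the first $t$ with $\eta\sum_{s<t}\mu(s)^->H^{\alpha+1}$. By (5), $\tau=t_0$ with high probability. Condition (B) holds with $j=1$, $h=H$ and $N=H^{\alpha+30}$. Proposition 2(b), applied with $n/2$, gives
$$\mathbb P\big(\ell_{H+1}(t_0)\ge N\big)\ge\Phi(z)-o(1).$$
On the other hand, $D_{H+1}(1-q_i)\le w_i$ for $i\le H$. By (5) and (8), with high probability,
$$\eta\sum_{t<t_0}D_{H+1}\Big[\sum_{i\le H}(1-q_i)+(1-q_{H+1})^2\Big]\le H(H+2n)^C+H^{\alpha+1}\le e^{CH}.$$
When both events hold, the weights $\eta D_{H+1}$ sum to at least $e^N-1$. The bracket is therefore at most $e^{-N/2}$ at some time before $t_0$. At the first such time, every $e^{-u_i}$ is at most $2e^{-N/4}$. Lemma 2 applies with a delay of less than one step. Together with (2) and (6), it gives $T'\le t_0$, except with probability $o(1)$.

**Height of the plateau.** By (5), the expected number of steps with $\mu^{\rm disagree}<-\zeta$ is at most $CH^\alpha/(\eta\zeta)$. Markov's inequality, (2) and (6) prove the last assertion. ∎

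## F THE OTHER REGIMES

### F.1 Proof of Theorem 2

Fix $\gamma\in(0,\alpha)$ with $\alpha+2\gamma<\beta$ and $1+\gamma<\beta$. Let $s_1$ be the first time that $\Lambda_2\ge H^{\alpha+\gamma}$. Let $s_2$ be the first time that some $u_i$, $2\le i\le H$, falls below $u_i(0)-\gamma\log H$. If $\delta=0$, set $s_2=\infty$.

**The intermediate logits stay large.** Before $s_2$, we have $e^{-u_i}\le2H^{\gamma-\beta}$ for $2\le i\le H$. Hence $D_{H+1}\ge D_2/2$, and
$$\eta\sum_{t<s_1\wedge s_2}w_i\le2H^{\gamma-\beta}(H^{\alpha+\gamma}+1)=o(1).$$
Moreover, $\mathbb E_te^{-2\xi_i/\gamma}\le\exp(C_\gamma\eta w_i)$. By Ville's inequality, a given $u_i$ makes the stated drop by time $s_1\wedge s_2$ with probability at most $2H^{-2}$. So, with high probability, no drop occurs by time $s_1$.

**Upper bound.** Since $w_1\le D_2$, we have $\mathbb E\sum_{t<s_1}|\xi_1|\le CH^{\alpha+\gamma}$. With high probability, then, $u_1\ge-H^{\alpha+2\gamma}$ up to $s_1$. As $D_2=\sigma(u_1)$, this implies $s_1\le\exp(2H^{\alpha+2\gamma})$.

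Now $\Lambda_{H+1}(s_1)\ge H^{\alpha+\gamma}/2$, while the first sum in (5) is at most $H^{\alpha+\gamma/2}$ with high probability. So $(1-q_{H+1})^2\le2H^{-\gamma/2}$ at some time before $s_1$. In particular, $T_0<s_2$. At the first such time $\Psi\le\zeta^2$, and Lemma 2 with (6) gives $T'\le\exp(3H^{\alpha+2\gamma})$.

**Lower bound.** Apply Lemma 3 with $i=1$, $R=H^{\alpha-\gamma}/2$ and $s_0=s_2$. With high probability, $b_1(T_0)\ge R$. By (7), $\log(1+\eta T)\ge\ell_1(T_0)\ge R/2$. Since $\gamma$ can be arbitrarily small, the theorem follows. ∎

### F.2 Proof of Proposition 1

*i)* Within a half, the policy class and its limits realize every law of $K$. Refitting therefore returns the law of $K$ conditional on success. Before normalization, this multiplies the mass of each exit by $1/2$, that of $K=H+1$ by 0, and that of $K=H+2$ by 1. The last outcome starts with mass at least $p\varepsilon/2$. After $t$ rounds, its mass is at least $1-2^{1-t}/(p\varepsilon)$.

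*ii)* By Lemma 1(a), $u_{H+1}$ is increasing along the flow, and
$$\frac d{dt}\big(u_i+e^{u_i}\big)=\kappa_i\mu\quad(i\le H),\qquad \frac d{dt}\big(2\cosh u_{H+1}\big)=\kappa_{H+1}\mu.$$
On the disagreement half, $\mu$ has the sign of $u_{H+1}$. While it is negative, $2\cosh u_{H+1}$ decreases from $(1+o(1))/\varepsilon$ to 2. Each $u_i+e^{u_i}$ starts at $o(1/\varepsilon)$ and falls by a comparable amount. Consequently $u_i\ge-C/\varepsilon$ at all times, and $u_i\le-c/\varepsilon$ while $u_{H+1}\in[-1,0]$.

The second inequality gives $\dot u_{H+1}\le Ce^{-cH/\varepsilon}$ on that interval. Hence $\log T\ge cH/\varepsilon$.

The first inequality gives $D_{H+1}\ge e^{-CH/\varepsilon}$ at all times. So $u_{H+1}$ reaches $\log(1/\varepsilon)$ within time $e^{O(H/\varepsilon)}$. From then on, $\mu\ge\frac12e^{-CH/\varepsilon}$, and every $u_i+e^{u_i}$ permanently exceeds $H^2$ after a further time $e^{O(H/\varepsilon)}$. On the agreement half, all logits increase and $\mu\ge p/2$, so the same happens within time $O(H^2)$. The accuracy is then $1-o(1)$ forever, which gives $\log T'\le CH/\varepsilon$. ∎
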